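# When is decompounding as easy as direct observation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the law of $\xi\in\mathbb R^d$ from random sums $X=\xi_1+\dots+\xi_N$, where $N$ has a known distribution with finite variance. We determine exactly for which $N$ the sums are, up to constants, as informative as direct observations of $\xi$: the generating function of $N$ must have no critical point in the closed unit disc. Under this condition, compounding is bi-Lipschitz on the set of all distributions, in total variation, in every $L^q$ and, on the line, in the Kolmogorov metric. The constants do not depend on the dimension. As a consequence, the two experiments have comparable minimax risks for every sample size and every bounded translation invariant integral probability metric, and adaptive density estimators transfer from one to the other. If the condition fails, not even the distribution function can be estimated uniformly at rate $n^{-1/2}$. For stability on all groups, the criterion becomes univalence of the generating function.

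**Keywords:** compound models, decompounding, idempotent measures, minimax rates, stability estimates.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with unknown law $\mu$, and let $N$ be an independent count with known probabilities $p_k=\mathsf P(N=k)$. We observe $n$ independent copies of
$$X=\sum_{k=1}^N\xi_k .$$
The law of $X$ is obtained by inserting $\mu$ into the generating function of $N$:
$$\rho=\mathcal P(\mu)=\sum_{k\ge0}p_k\,\mu^{*k},\qquad \mathcal P(z)=\sum_{k\ge0}p_kz^k .$$
The recovery of $\mu$ is called decompounding. The usual methods invert $\mathcal P$ by a power series or along the path of a characteristic function. The series converges only for special $N$. Following the path requires assumptions on $\mu$ that keep the estimate on the right branch of $\mathcal P^{-1}$.

Most of the literature concerns Poisson counts. Buchmann and Grübel (2003) treated positive summands in a weighted supremum norm, where the weight can be dropped for intensities below $\log 2$. Coca (2018a) proved an unweighted limit theorem under logarithmic moment and continuity conditions, with atoms on a lattice. Density estimators were studied by van Es et al. (2007), Comte et al. (2014), Coca (2018b) and, for summands in a cube, Nguyen (2026). Gugushvili et al. (2015) obtained posterior contraction rates for $\rho$ in several dimensions. Nickl and Söhl (2019) pointed out that passing from such rates to $\mu$ requires sharp stability estimates, which were lacking.

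General counts were considered by Bøgsted and Pitts (2010) for positive summands, and by Belomestny, Morozova and Panov (2024), whose paper is our starting point. For two classes of densities on the line, they found that the rates of direct observation can be attained when $p_1>0$. Their bounds are conditional on an event on which a branch of $\mathcal P^{-1}$ is well behaved. This suggests asking for which $N$ the agreement with direct observation is a general principle.

*Contribution.* We show that the answer is the condition
$$\mathcal P'(z)\neq0\qquad\text{for all }|z|\le1. \tag{A}$$
Under (A) we prove Lipschitz estimates for the inverse of $\mu\mapsto\mathcal P(\mu)$. They require no moments, smoothness, positivity or closeness of the two laws, and their constants are free of $d$. Note that (A) allows $\mathcal P$ to be far from injective, since it holds for every Poisson law. We then compare the minimax risks of the two experiments for whole families of losses and models at once. Finally, we prove that (A) is necessary, even when the critical point lies on the unit circle. The main tool is a new inequality for almost idempotent measures on $\mathbb R^d$.

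*Structure.* Section 2 contains the stability estimates (Theorem 2.1), examples, the comparison of risks (Theorems 2.2–2.4) and the converse (Theorem 2.5). Section 3 deals with general groups and Markov kernels. Section 4 discusses limitations and open problems. Proofs are given in Section 5 and two appendices.

## 2. Main results

We assume throughout that $0<\mathsf E[N]<\infty$. Our approach avoids inverting $\mathcal P$. Put
$$D(z,w)=\frac{\mathcal P(z)-\mathcal P(w)}{z-w}=\sum_{k\geq1}p_k\sum_{j=0}^{k-1}z^jw^{k-1-j},\qquad D(z,z)=\mathcal P'(z).$$
The equation $\mathcal P(z)=\mathcal P(w)$ holds on the diagonal and on the zero set of $D$. Condition (A) says that these two sets are disjoint. This allows us to attach to any two laws $\mu,\nu$ a measure $e$ that detects a change of branch, and such that $e*e-e$ is a multiple of $\mathcal P(\mu)-\mathcal P(\nu)$. The only idempotent measures on $\mathbb R^d$ are $0$ and $\delta_0$, and we prove a Lipschitz version of this fact in weak norms. It then suffices to fit the model to an estimate $\widehat\rho$ of the law of $X$:
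$$\boxed{X_1,\dots,X_n\ \to\ \widehat\rho\ \to\ \widehat\mu\approx\operatorname*{arg\,min}_\nu\ \operatorname{dist}\big(\mathcal P(\nu),\widehat\rho\big).}$$

Let $\mathcal M_d$ be the set of probability measures on $\mathbb R^d$, and let $\rho_n$ be the empirical measure of the sample. For a complex measure $\alpha$, let $\|\alpha\|$ be its total variation and $\|\alpha\|_q$ the $L^q$ norm of its density. For $d=1$, put $\|\alpha\|_K=\sup_I|\alpha(I)|$ over all intervals, including points and unbounded ones.

A class $\mathcal G$ of Borel functions is *invariant* if it is uniformly bounded and closed under translations. We write $\|\alpha\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\alpha|$. Given a unit vector $\theta$, let $\alpha|_I$ be the restriction of $\alpha$ to the slab $\{x:\langle\theta,x\rangle\in I\}$, and set
$$\|\alpha\|_{\mathcal G,p,\theta}=\sup\Big(\sum_j\big\|\alpha|_{I_j}\big\|_{\mathcal G}^p\Big)^{1/p}\ \ge\ \|\alpha\|_{\mathcal G},\qquad 1\le p<\infty,$$
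where the supremum is over finite families of disjoint intervals.

The constants hidden in $\lesssim$ and $\asymp$ depend only on the law of $N$ and on the exponent $p$ or $q$. They never depend on $n$, $d$, $\mathcal G$ or the distributions involved.

### 2.1. Nonasymptotic bounds

**Theorem 2.1.** *Assume (A). Let $\mu,\nu\in\mathcal M_d$ and $\Delta=\mathcal P(\mu)-\mathcal P(\nu)$.*

*(i) $\|\mu-\nu\|\lesssim\|\Delta\|$.*

*(ii) If $\mu$ and $\nu$ have densities, then $\|\mu-\nu\|_q\lesssim\|\Delta\|_q$ for every $q\in[1,\infty]$.*

*(iii) If $d=1$, then $\|\mu-\nu\|_K\lesssim\|\Delta\|_K$.*

*(iv) If $\mathcal G$ is invariant, is bounded by $1$ and contains the constant $1$, then $\|\mu-\nu\|_{\mathcal G}\lesssim\|\Delta\|_{\mathcal G,p,\theta}$ for every $p\in[1,\infty)$ and almost every $\theta$.*

Since $\Delta=(\mu-\nu)*D(\mu,\nu)$, the inequalities opposite to (i)–(iii) hold with constant $\mathsf E[N]$.

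The right-hand side of (iv) cannot be replaced by $\|\Delta\|_{\mathcal G}$. Indeed, let $N$ be Poisson with mean $\pi$, let $\mu=\delta_{\pi/2}$ and $\nu=\delta_{-\pi/2}$, and let $\mathcal G$ consist of $1$ and the translates of $e^{ix}$. Then $\|\Delta\|_{\mathcal G}=0$, while $\|\mu-\nu\|_{\mathcal G}=2$.

As a first application, let $d=1$ and let $\widehat\mu$ minimise $\|\mathcal P(\nu)-\rho_n\|_K$ to within $1/n$. Part (iii) and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) give a constant $C$, depending only on $N$, such that
$$\sup_{\mu\in\mathcal M_1}\mathsf P\big(\sqrt n\,\|\widehat\mu-\mu\|_K>Ct\big)\le2e^{-2t^2},\qquad n\ge1,\ t\ge1 .$$

### 2.2. Examples

Belomestny et al. (2024) give one sufficient condition for their bounds that places no restriction on $\xi$. It requires $\mathcal P^{-1}$ to be regular on a disc of radius larger than one. We compare it with (A) on their three examples.

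**Example 1.** Let $\mathcal P(z)=pz+(1-p)z^2$. Then (A) holds exactly when $p>2/3$. The earlier condition is $p>2\sqrt2-2\approx0.83$.

**Example 2.** For Poisson and zero-truncated Poisson laws, $\mathcal P'$ is a multiple of $e^{\lambda z}$, so (A) holds for every $\lambda$. The earlier condition is $\lambda<\log2$.

The intensity need not be known. Let $\Lambda,\Lambda'$ be Lévy measures of mass at most $\lambda$, and add atoms at the origin to make both masses equal to $\lambda$. Theorem 2.1(i) gives, for the corresponding compound Poisson laws in any dimension,
$$\|\Lambda-\Lambda'\|\le C(\lambda)\,\|\mathrm{CP}(\Lambda)-\mathrm{CP}(\Lambda')\| .$$
In particular, Hellinger rates for the law of $X$ imply the same total variation rates for $\Lambda$.

**Example 3.** Every geometric law satisfies (A), whereas the earlier condition requires $p>1/2$. All negative binomial and logarithmic laws satisfy (A) as well.

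### 2.3. Minimax rates of convergence

For a model $\mathcal F\subset\mathcal M_d$ and a seminorm $\|\cdot\|_\bullet$, define
$$R_n^N(\mathcal F,\|\cdot\|_\bullet)=\inf_{\widehat\mu}\sup_{\mu\in\mathcal F}\mathsf E\|\widehat\mu-\mu\|_\bullet .$$
The infimum is over possibly randomised estimators based on $X_1,\dots,X_n$. We write $R_n^1$ for the risk under direct observation, $N\equiv1$. The criteria minimised below are Borel, so near-minimisers can be chosen universally measurable.

A *test class* is an invariant class of $[0,1]$-valued functions that contains $1$ and is normalised by $\sup_{g,x,y}|g(x)-g(y)|=1$. For measurability, we also require its members to be pointwise limits of sequences from a fixed countable subclass.

**Theorem 2.2.** *Assume (A). For all $n$, all $d$ and every test class $\mathcal G$,*
$$R_n^N(\mathcal M_d,\|\cdot\|_{\mathcal G})\asymp R_n^1(\mathcal M_d,\|\cdot\|_{\mathcal G}).$$
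*The upper bound is attained by minimising $\int\|\mathcal P(\nu)-\rho_n\|_{\mathcal G,3,\theta}\,d\theta$ over $\nu\in\mathcal M_d$ to within $1/n$, where $d\theta$ is the uniform distribution on the sphere.*

For instance, the probabilities of a translation invariant class of sets of VC dimension $v$ can be estimated uniformly with error $\lesssim\sqrt{v/n}$, whatever $\mu$ is. For half-spaces, balls or the multivariate distribution function, this is $\sqrt{d/n}$.

Next, call a class $\mathcal F$ of densities *convolution stable* if $f*\beta\in\mathcal F$ for all $f\in\mathcal F$ and $\beta\in\mathcal M_d$. The densities in a Hölder, Sobolev, Besov or anisotropic Nikol'skii ball form such a class. So do the two classes of Belomestny et al. (2024).

**Theorem 2.3.** *Assume (A) and $p_0=0$. Let $q\in[1,\infty]$, $\eta>0$, and let $T_n$ be any density estimator for direct observations. Let $\widehat f$ minimise $\|\mathcal P(g)-T_n(X_1,\dots,X_n)\|_q$ over all densities $g$ to within $\eta$. Then, simultaneously for all convolution stable classes $\mathcal F$,*
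$$\sup_{f\in\mathcal F}\mathsf E\|\widehat f-f\|_q\lesssim\sup_{f\in\mathcal F}\mathsf E\|T_n(\xi_1,\dots,\xi_n)-f\|_q+\eta .$$
*Moreover, with $m=n\lceil2\mathsf E[N]\rceil$,*
$$\tfrac12R_m^1(\mathcal F,\|\cdot\|_q)\le R_n^N(\mathcal F,\|\cdot\|_q)\lesssim R_n^1(\mathcal F,\|\cdot\|_q).$$

The construction does not involve $\mathcal F$. Hence an adaptive procedure, such as that of Goldenshluger and Lepski (2014), remains adaptive.

**Remark.** Pointwise losses can be treated too. Take $\widehat f$ with $q=2$, let $T_n'$ be a pointwise estimator of the density $f_X$ of $X$, and put $\widetilde f=(T_n'-\sum_{k\ge2}p_k\widehat f^{*k})/p_1$. Telescoping $\widehat f^{*k}-f^{*k}$ and using the Cauchy–Schwarz inequality, we get
$$|\widetilde f(x)-f(x)|\lesssim|T_n'(x)-f_X(x)|+\|\widehat f-f\|_2\big(\|f\|_2+\|\widehat f-f\|_2\big).$$
Under (A), this reduces the adaptation problem left open by Belomestny et al. (2024) to direct density estimation.

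Models without any invariance are covered by the next result.

**Theorem 2.4.** *Assume (A). Let $\mathcal F\subset\mathcal M_d$ be arbitrary, and let $H(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in total variation. For all $\varepsilon>0$ and all integers $m\ge\max(1,\log n)$,*
$$R_n^N(\mathcal F,\|\cdot\|)\lesssim\min\Big\{\varepsilon+\sqrt{\frac{1+H(\varepsilon)}n},\ \ R_m^1(\mathcal F,\|\cdot\|)+\sqrt{\frac mn}\Big\}.$$
*In particular, a model can be estimated uniformly consistently in total variation from random sums if and only if it can from direct observations.*

These results have the following converse.

**Theorem 2.5 (Lower bounds).** *Let $\mathsf E[N^2]<\infty$, and suppose that (A) fails. Then*
$$\sup_{\mu\ne\nu\in\mathcal M_1}\frac{\|\mu-\nu\|_K}{\|\mathcal P(\mu)-\mathcal P(\nu)\|}=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\sqrt n\,R_n^N(\mathcal M_1,\|\cdot\|_K)=\infty .$$

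Thus, for counts with finite variance, (A) is equivalent to each of the conclusions of Theorem 2.1(i), Theorem 2.1(iii) and Theorem 2.2.

## 3. The case of general groups

Theorem 2.1 depends on the structure of $\mathbb R^d$. On $\mathbb Z/4\mathbb Z$, the laws $\delta_1$ and $\delta_{-1}$ give the same random sum when $N$ is Poisson with mean $\pi$. Restrictions of the form $\lambda<\pi$ are known for the circle (Nickl and Söhl, 2019) and for logarithms of Markov matrices (Cuthbert, 1972). Decompounding on compact Lie groups and symmetric spaces was studied by Said et al. (2010) and Kennerland (2026). The condition that works on all groups is
$$\text{(A) holds and }\mathcal P\text{ is injective on }\{|z|\le1\}. \tag{U}$$

**Theorem 3.1.** *(i) Assume (U). Let $\mu,\nu$ be probability measures on a measurable group, and let $\mathcal G$ be a uniformly bounded class of measurable functions closed under left and right translations. Then*
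$$\|\mu-\nu\|_{\mathcal G}\lesssim\|\mathcal P(\mu)-\mathcal P(\nu)\|_{\mathcal G}.$$
*The same inequality holds for two Markov kernels on any state space, in the norm $\sup_x\|K(x,\cdot)\|$.*

*(ii) If (U) fails, then no inequality $\|\mu-\nu\|\le C\|\mathcal P(\mu)-\mathcal P(\nu)\|$ holds for all laws on the free group with two generators.*

Under (U), the error of a minimum distance estimator is therefore at most a constant times $\|\rho_n-\rho\|_{\mathcal G}$, plus the minimisation tolerance. Condition (U) holds for all geometric laws, for Example 1 with $p>2/3$, and for Poisson laws exactly when $\lambda<\pi$.

## 4. Discussion

The cost of decompounding is governed by the geometry of the generating function. Local univalence is the criterion on $\mathbb R^d$, and global univalence is the criterion on all groups. Theorem 2.5 covers in particular the case $p_1=0$. It concerns the full model, and does not exclude direct rates on smaller classes when (A) fails.

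Our results have two limitations. First, the proof of Proposition 5.1 gives constants of tower type in a parameter determined by $N$. Their true size, for example as a function of the Poisson intensity, is open. Second, the estimators are defined by infinite-dimensional minimisation, and we make no claim about their computational cost. It would also be interesting to find the exact criterion for a given compact group.

## 5. Proofs

Powers of measures are convolution powers. We write $\delta=\delta_0$ and $Z(a)=a*a-a$. We fix a smooth even function $\chi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $\chi(0)=1$.

Let $W$ be the Banach algebra of power series in $(z,w)$ with absolutely summable coefficients, with norm $|\cdot|_W$. Its characters are the evaluations at points of the closed bidisc. By Gelfand theory, finitely many elements of $W$ without a common zero generate $W$ as an ideal. In particular, an element without zeros is invertible. For $\mu,\nu\in\mathcal M_d$, the map $F\mapsto F(\mu,\nu)$ is an algebra homomorphism, and $\|F(\mu,\nu)\|\le|F|_W$.

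### 5.1. Almost idempotent measures

Fix an invariant class $\mathcal G$, an exponent $p\in[1,\infty)$ and a direction $\theta$. Write $\mathcal V(\alpha)=\|\alpha\|_{\mathcal G,p,\theta}$.

**Proposition 5.1.** *For every $M\ge1$ and $\eta>0$ there is $C=C(M,p,\eta)$ such that every complex measure $e$ on $\mathbb R^d$ with $\|e\|\le M$ satisfies*
$$\mathcal V\big(e-e|_{\{0\}}\big)\le\eta\,\mathcal V(e)+C\,\mathcal V(e*e-e).$$

The statement is related to the idempotent theorem of Cohen (1960) and its quantitative form (Green and Sanders, 2008). The three-part splitting and the Bohr set in Step 1 are adapted from Section 2 of Green and Konyagin (2009), which treats scalar functions on $\mathbb Z/p\mathbb Z$. Here we need a bound that is linear in a weak norm and holds across all scales.

*Proof.* Fix a scale $r>0$ and put $L(x)=\langle\theta,x\rangle/r$. In Steps 1–3, slabs are defined through $L$; this does not change $\mathcal V$. Let
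$$\alpha_t=e^{itL}\alpha,\qquad[\alpha]=\sup_{|I|\le1}\mathcal V(\alpha|_I).$$
The map $\alpha\mapsto\alpha_t$ respects convolution and preserves total variation.

By duality in $\ell^p$, both $\mathcal V$ and $[\,\cdot\,]$ are of the form $\|\cdot\|_{\mathcal G'}$ for invariant classes $\mathcal G'$. They are therefore finite, continuous in total variation and translation invariant, and they obey the triangle inequality for integrals. In particular,
$$\mathcal V(\alpha*\beta)\le\mathcal V(\alpha)\|\beta\|,\qquad[\alpha*\beta]\le[\alpha]\,\|\beta\|. \tag{1}$$
For disjoint intervals $I_j$, the definition of $\mathcal V$ gives
$$\sum_j\mathcal V(\alpha|_{I_j})^p\le\mathcal V(\alpha)^p. \tag{2}$$
For $y\in[a,a+\ell]$ we have $e^{ity}=e^{ita}+\int_a^{a+\ell}ite^{its}1_{\{y>s\}}\,ds$. Hence
$$\mathcal V(\alpha_t|_I)\le(1+|t||I|)\,\mathcal V(\alpha|_I),\qquad[\alpha_t]\le(1+|t|)[\alpha]. \tag{3}$$
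Finally, let $\|a\|,\|b\|\le M$ and $\gamma=a-b$. Expanding both sides shows that
$$\gamma^3-\gamma=Z(a)*(a+\delta-3b)-Z(b)*(b+\delta-3a).$$
Consequently
$$\mathcal V(\gamma)\le\mathcal V(\gamma^3)+5M\big(\mathcal V(Z(a))+\mathcal V(Z(b))\big), \tag{4}$$
and the same holds for $[\,\cdot\,]$.

Put $S=\mathcal V(e)$, $\varepsilon=\mathcal V(Z(e))$ and $\kappa=1/(8M)$. A parameter $\eta_1>0$ will be chosen at the end.

**Step 1: almost periods of $e$.** Let $k(K)=k(K,\kappa)$ be the integer of Lemma A.1. Choose integers $1=K_0<K_1<\dots$, depending only on $M,p,\eta_1$, such that
$$k(K_i)^2K_{i+1}^{-1/p}\le\eta_1 .$$
Rank the cells $J_j=\{j\le L<j+1\}$, $j\in\mathbb Z$, in nonincreasing order of their $|e|$-mass. For some $i<\lceil8M\rceil$, the cells with ranks in $(K_i,K_{i+1}]$ have total mass at most $1/8$.

Write $K=K_i$ and $K'=K_{i+1}$. Split $e=h+s+l$ according to whether the rank is at most $K$, lies in $(K,K']$, or exceeds $K'$. Then $\|s\|\le1/8$ and $|l|(J_j)\le M/K'$ for all $j$. Let
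$$\mathcal B=\{\tau\in[-\kappa,\kappa]:\ |e^{i\tau j}-1|\le\kappa\text{ for all cells }J_j\text{ of rank at most }K\}.$$

Fix $\tau\in\mathcal B$ and put $\gamma=e_\tau-e$. On the cells carrying $h$ we have $|e^{i\tau L}-1|\le2\kappa$. Thus $\gamma=u+v$, where $v=l_\tau-l$ and $\|u\|\le2\kappa M+1/4=1/2$. It follows that $\gamma^2=u^2+w$ with $w=v*(2u+v)$. Since $|v|\le2|l|$ and $\|2u+v\|\le3M$,
$$\|w\|\le6M^2,\qquad|w|(J_j)\le12M^2/K'\quad\text{for all }j.$$

Let $I\subset[a,a+1]$ be an interval, and put $I_j=(a-j-1,a-j+1]$. We have
$$(w*\gamma)|_I=\int\delta_y*\big(\gamma|_{I-L(y)}\big)\,w(dy),$$
and $I-L(y)\subset I_j$ for $y\in J_j$. By (3), $\mathcal V(\gamma|_{I_j})\le3\mathcal V(e|_{I_j})$. Applying (2) to even and odd $j$ separately gives $\sum_j\mathcal V(e|_{I_j})^p\le2S^p$. Hölder's inequality now yields
$$\mathcal V\big((w*\gamma)|_I\big)\le3\sum_j|w|(J_j)\,\mathcal V(e|_{I_j})\le3(6M^2)^{1-1/p}\Big(\frac{24M^2}{K'}\Big)^{1/p}S\le72M^2K'^{-1/p}S .$$
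Therefore $[\gamma^3]\le\frac14[\gamma]+72M^2K'^{-1/p}S$. Also $[Z(e_\tau)]=[Z(e)_\tau]\le2\varepsilon$. Inserting both bounds into (4) gives
$$[e_\tau-e]\le96M^2K'^{-1/p}S+20M\varepsilon,\qquad\tau\in\mathcal B. \tag{5}$$

**Step 2: all modulations.** By Lemma A.1, every $t\in[-1,1]$ is a sum of at most $k=k(K)$ elements of $\mathcal B$. We telescope by means of $e_{t'+\tau}-e_{t'}=(e_\tau-e)_{t'}$. By (3), $[e_t-e]$ is at most $2k^2$ times the right-hand side of (5). Thus
$$[e_t-e]\le\Theta:=192M^2\eta_1S+C_1\varepsilon,\qquad|t|\le1,$$
where $C_1$ depends only on $M,p,\eta_1$. Telescoping once more, we get $[e_t-e]\le(1+|t|)^2\Theta$ for all real $t$.

**Step 3: truncations of $e$ are almost idempotent.** Write $\chi(y)=\int e^{ity}\check\chi(t)\,dt$, where $\check\chi$ is a Schwartz function with integral $1$. The measure $f_r=\chi(L)e$ satisfies
$$f_r-e=\int(e_t-e)\check\chi(t)\,dt .$$
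Hence $[f_r-e]\le c_0\Theta$ with an absolute constant $c_0$. Since $Z(f_r)-Z(e)=(f_r-e)*(f_r+e-\delta)$, it follows that $[Z(f_r)]\le\varepsilon+3Mc_0\Theta$.

The measure $Z(f_r)$ is carried by $\{|L|\le2\}$, which is a disjoint union of four slabs of unit width. Therefore
$$\mathcal V(Z(f_r))\le\Theta':=4\varepsilon+12Mc_0\Theta . \tag{6}$$
The right-hand side does not depend on $r$. In total variation, $f_r\to f_0:=e|_{\{0\}}$ as $r\to0$, and $f_r\to f_\infty:=e$ as $r\to\infty$. So (6) holds for all $r\in[0,\infty]$.

**Step 4: passing through the scales.** The monotonicity of $\chi$ implies $\|f_{r'}-f_r\|=\|f_{r'}\|-\|f_r\|$ for $r<r'$. The function $r\mapsto\|f_r\|$ is continuous and bounded by $M$. We can thus choose $0=r_0<\dots<r_J=\infty$, with $J\le3M$, so that each $\gamma_j=f_{r_{j+1}}-f_{r_j}$ has $\|\gamma_j\|\le1/2$.

By (1), (4) and (6),
$$\mathcal V(\gamma_j)\le\tfrac14\mathcal V(\gamma_j)+10M\Theta' .$$
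Hence $\mathcal V(\gamma_j)\le14M\Theta'$, and summation gives $\mathcal V(e-f_0)\le42M^2\Theta'$. The coefficient of $S$ in this bound is an absolute constant times $M^5\eta_1$. We choose $\eta_1$ so that it is at most $\eta$. ∎

### 5.2. Proof of Theorem 2.1

The series $D$ belongs to $W$, with norm $\mathsf E[N]$. By (A), $z-w$ and $D$ have no common zero in the closed bidisc. Hence there are $A,B\in W$, depending only on $N$, with
$$(z-w)A+DB=1 .$$
Evaluate these series at $(\mu,\nu)$, keeping the same letters, and put $e=(\mu-\nu)*A$. Then $e(\mathbb R^d)=0$, $\|e\|\le M:=\max(1,2|A|_W)$, and $\delta-e=D*B$. Since $\Delta=(\mu-\nu)*D$,
$$Z(e)=-A*B*\Delta,\qquad\mu-\nu=(\mu-\nu)*e+B*\Delta. \tag{7}$$
All the norms in the theorem satisfy (1). By the second identity in (7), it suffices to bound the norm of $e$ by a multiple of that of $\Delta$.

*Parts (iv) and (i).* By Fubini's theorem, $|e|\{x\ne0:\langle\theta,x\rangle=0\}=0$ for almost every $\theta$. For such $\theta$ we have $e|_{\{0\}}=c\delta$ for some $c\in\mathbb C$. As $1\in\mathcal G$,
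$$|c|=|(e-c\delta)(\mathbb R^d)|\le\mathcal V(e-c\delta).$$
Since $\mathcal V(\delta)\le1$, this gives $\mathcal V(e)\le2\mathcal V(e-c\delta)$. Proposition 5.1 with $\eta=1/4$ and (7) then yield
$$\mathcal V(e)\lesssim\mathcal V(Z(e))\lesssim\mathcal V(\Delta). \tag{8}$$
This proves (iv). For (i), take $p=1$ and the class of all Borel functions bounded by $1$, for which $\mathcal V=\|\cdot\|$.

*Part (ii).* Now $e$ has a density, so $e|_{\{0\}}=0$. Thus (8) holds for every invariant class, with a constant independent of the class.

For $q<\infty$, take $p=q$ and $\mathcal G=\{g:\|g\|_{q'}\le1,\ |g|\le b\}$, where $q'$ is the conjugate exponent. Then $\mathcal V(\Delta)\le\|\Delta\|_q$, while $\|e\|_{\mathcal G}$ increases to $\|e\|_q$ as $b\to\infty$. Hence $\|e\|_q\lesssim\|\Delta\|_q$.

For $q=\infty$, use the case $q=2$ and $\|\Delta\|_1\le2$:
$$\|e\|_\infty\le\|e\|_2^2+\|Z(e)\|_\infty\lesssim\|\Delta\|_2^2+\|\Delta\|_\infty\le3\|\Delta\|_\infty .$$

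*Part (iii).* Take $\mathcal G=\{1\}$ and $p=2$. By (8),
$$\mathcal V(e)^2\lesssim\mathcal V(\Delta)^2\le\|\Delta\|\,\|\Delta\|_K\le2\|\Delta\|_K .$$
Lemma B.1 and (7) give
$$\|e\|_K\le\|e*e\|_K+\|Z(e)\|_K\le\tfrac12\|e\|_K+C\|\Delta\|_K,$$
where $C$ depends only on $N$. ∎

### 5.3. Proof of Theorem 2.2

Let $\epsilon_i$ be independent random signs, and put
$$s_n=\sup_{x_1,\dots,x_n}\mathsf E\Big\|\sum_{i\le n}\epsilon_i\delta_{x_i}\Big\|_{\mathcal G}.$$
We show that both risks are of order $s_n/n$.

By Jensen's inequality, $s_n$ is nondecreasing. Repeat each of $m$ points $k$ times, and apply Jensen's inequality to the absolute values of the $m$ sums of signs. Since $\mathsf E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/3}$, this gives $s_{km}\ge\sqrt{k/3}\,s_m$. As $s_1=1$, we obtain
$$s_n\ge\sqrt{n/3},\qquad s_m\le\sqrt{6m/n}\;s_n\quad(m\le n). \tag{9}$$

*Upper bound.* In the definition of $\|\cdot\|_{\mathcal G,3,\theta}$ it is enough to use the countable subclass of $\mathcal G$ and half-open intervals with rational endpoints. So the criterion is Borel. Integrating Theorem 2.1(iv) over $\theta$ and using the definition of $\widehat\mu$, we get
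$$\|\widehat\mu-\mu\|_{\mathcal G}\lesssim\int\|\rho_n-\rho\|_{\mathcal G,3,\theta}\,d\theta+\frac1n .$$
By symmetrisation, it remains to prove that $\mathsf E\|\sum_i\epsilon_i\delta_{x_i}\|_{\mathcal G,3,\theta}\lesssim s_n$ for fixed points and fixed $\theta$. This is a vector-valued form of the $p$-variation bound of Dudley (1992).

Order the points by $\langle\theta,x_i\rangle$, and write $Y_Q=\|\sum_{i\in Q}\epsilon_i\delta_{x_i}\|_{\mathcal G}$. Disjoint slabs correspond to disjoint blocks of consecutive indices. Each block is a disjoint union of dyadic blocks, at most two of each length. Minkowski's inequality therefore gives
$$\Big\|\sum_i\epsilon_i\delta_{x_i}\Big\|_{\mathcal G,3,\theta}\le2\sum_{l:\,2^l\le n}\Big(\sum_{Q\text{ dyadic},\ |Q|=2^l}Y_Q^3\Big)^{1/3}.$$
The Kahane–Khinchine inequality states that $(\mathsf EY_Q^3)^{1/3}\le C\,\mathsf EY_Q$ with an absolute constant (Ledoux and Talagrand, 1991, Theorem 4.7). Together with (9), it bounds the expectation of the last display by a constant times
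$$\sum_{2^l\le n}(n/2^l)^{1/3}(2^l/n)^{1/2}s_n\lesssim s_n .$$
Hence $R_n^N\lesssim s_n/n$. Taking $N\equiv1$ gives $R_n^1\lesssim s_n/n$ as well.

*Lower bound for direct observations.* Fix $x_1,\dots,x_{2n}$ and consider the random law
$$\mu_\epsilon=\frac1{4n}\sum_{i\le2n}\big((1+\epsilon_i)\delta_{x_i}+(1-\epsilon_i)\delta_0\big).$$
A sample from it is generated by drawing $n$ uniform indices and reading the corresponding signs. Let $U$ be the set of indices never drawn. It is independent of the signs, and $\mathsf P(i\in U)=(1-\frac1{2n})^n\ge\frac12$.

Given the indices and the revealed signs, the part of $\mu_\epsilon$ that depends on the other signs is symmetric. By the triangle inequality and Jensen's inequality, the average risk of any estimator is at least
$$\frac1{4n}\mathsf E\Big\|\sum_{i\in U}\epsilon_i(\delta_{x_i}-\delta_0)\Big\|_{\mathcal G}\ge\frac1{8n}\mathsf E\Big\|\sum_{i\le2n}\epsilon_i(\delta_{x_i}-\delta_0)\Big\|_{\mathcal G}.$$
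Optimising over the points gives $8nR_n^1\ge s_{2n}-\sqrt{2n}$. By the normalisation of $\mathcal G$, there are $g$ and $x$ with $|g(x)-g(0)|\ge1/4$. Taking all $x_i=x$ gives $8nR_n^1\ge\frac14\sqrt{2n/3}$. The two bounds together imply $R_n^1\gtrsim s_n/n$.

*Lower bound for random sums.* Let $m=n\lceil2\mathsf E[N]\rceil$. The event $\{N_1+\dots+N_n\le m\}$ has probability at least $1/2$. Given $m$ direct observations, we can draw the counts conditionally on this event, form $n$ sums, and apply any decompounding estimator. The conditioning at most doubles its risk. Thus, for every model and every loss,
$$R_m^1\le2R_n^N. \tag{10}$$
In the present case, $R_n^N\gtrsim s_m/m\gtrsim s_n/n$. ∎

### 5.4. Proof of Theorem 2.3

By Theorem 2.1(ii) and the definition of $\widehat f$,
$$\|\widehat f-f\|_q\lesssim2\|T_n(X_1,\dots,X_n)-\mathcal P(f)\|_q+\eta .$$
The $X_i$ are direct observations from the density $\mathcal P(f)=f*\sum_{k\ge1}p_kf^{*(k-1)}$, which belongs to $\mathcal F$ whenever $f$ does. This proves the first claim. Letting $\eta\to0$ gives the upper bound for $R_n^N$. The lower bound is (10). ∎

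### 5.5. Proof of Theorem 2.4

We use the selection rule of Yatracos (1985); see Devroye and Lugosi (2001, Theorem 6.3). Given laws $\pi_1,\dots,\pi_k$ and $n$ observations from any law $\rho$, it selects an index $\hat\jmath$ with
$$\mathsf E\|\pi_{\hat\jmath}-\rho\|\le3\min_j\|\pi_j-\rho\|+C\sqrt{\log(2k)/n},$$
where $C$ is absolute. Apply it to $\pi_j=\mathcal P(\nu_j)$. By Theorem 2.1(i) and the opposite inequality,
$$\mathsf E\|\nu_{\hat\jmath}-\mu\|\lesssim\min_j\|\nu_j-\mu\|+\sqrt{\log(2k)/n}. \tag{11}$$
Taking an $\varepsilon$-net of $\mathcal F$ proves the first bound.

For the second bound we enumerate subsamples, as Ben-David et al. (2023) do for contaminated data. By (A), $p_1>0$. Put $m'=\lceil8m/p_1\rceil$. We may assume $m'\le n/2$, since otherwise the bound is trivial.

Apply a nearly minimax direct estimator to each subset of size $m$ of $X_1,\dots,X_{m'}$. This gives at most $2^{m'}$ candidates. By the Chernoff bound, with probability at least $1-e^{-m}\ge1-1/n$, at least $m$ of these observations have $N_i=1$. Given the counts, the first $m$ of them form a sample from $\mu$. Applying (11) to the remaining $n-m'$ observations proves the second bound.

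The last assertion follows by taking $m=\lceil\sqrt n\rceil$, and from (10). ∎

### 5.6. Proof of Theorem 2.5

**Step 1: a nearly critical law.** The discs $\{s+(1-s)z:|z|\le1\}$ shrink to the point $1$ as $s\uparrow1$, and $\mathcal P'(1)>0$. So there is a largest $\sigma\in[0,1)$ whose disc contains a zero $z_0$ of $\mathcal P'$. By maximality, $z_0=\sigma+(1-\sigma)e^{i\psi}$ with $\psi\in(0,2\pi)$.

Let $\beta$ be the law on $\{\psi-2\pi,\psi\}$ with mean zero. With $\phi_\alpha(u)=\int e^{iux}\alpha(dx)$, we have
$$\phi_\beta(1+s)=e^{i\psi}\phi_\beta(s),\qquad|1-\phi_\beta(s)|\le5s^2 .$$
For small $\kappa\ge0$, put $\mu_\kappa=(\sigma+\kappa)\delta+(1-\sigma-\kappa)\beta$. If $\kappa>0$, the series $\mathcal P'(\sigma+\kappa+(1-\sigma-\kappa)z)$ has no zero in the closed disc. Hence the measure $\mathcal P'(\mu_\kappa)$ is invertible.

Write $\mathcal P(\sigma+(1-\sigma)z)=\sum q_kz^k$. Then $q_k\ge0$, $\sum kq_k>0$ and $\sum kq_ke^{ik\psi}=0$. So there are $k,l$ with $q_k,q_l>0$ and $e^{ik\psi}\ne e^{il\psi}$. The points $a=k\psi$ and $b=l\psi$ are atoms of $\mathcal P(\mu_0)$. Hence, for some $c>0$, both have $\mathcal P(\nu)$-mass at least $c$ whenever $\|\nu-\mu_0\|\le c$. Put
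$$\zeta=\delta_a-\delta_b,\qquad\alpha_\kappa=\mathcal P'(\mu_\kappa)^{-1}*\zeta .$$

**Step 2: $\|\alpha_\kappa\|_K\gtrsim\kappa^{-1/2}$.** Since $\mathsf E[N^2]<\infty$, the series $F(z)=\mathcal P'(z)/(z_0-z)$ belongs to $W$. The measure $\omega=F(\mu_\kappa)*\alpha_\kappa$ satisfies $\|\omega\|_K\lesssim\|\alpha_\kappa\|_K$ and $(z_0\delta-\mu_\kappa)*\omega=\zeta$. Hence
$$\phi_\omega(1+s)=\frac{\phi_\zeta(1+s)}{\kappa(e^{i\psi}-1)+(1-\sigma-\kappa)e^{i\psi}(1-\phi_\beta(s))}.$$
Let $v=\phi_\zeta(1)/(e^{i\psi}-1)$, which is nonzero. There is $c_1\in(0,1)$, independent of $\kappa$, such that
$$|\kappa\phi_\omega(1+s)-v|\le|v|/2\qquad\text{for }|s|\le h:=c_1\sqrt\kappa .$$

Consider $g(x)=\int e^{i(1+s)x}\chi(s/h)\,ds$. It equals $he^{ix}\widehat\chi(hx)$, where $\widehat\chi$ is a Schwartz function. Thus $g$ vanishes at infinity and $\int|g'|\lesssim1$. Integration by parts gives
$$\|\omega\|_K\gtrsim\Big|\int g\,d\omega\Big|=\Big|\int\phi_\omega(1+s)\chi(s/h)\,ds\Big|\gtrsim\frac h\kappa\gtrsim\kappa^{-1/2}.$$

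**Step 3: two hypotheses.** Fix a small $\kappa\in(0,c/4)$. Let $\mathcal A$ be the set of real measures $\alpha$ of total mass zero with $\|\alpha-\alpha_\kappa\|\le1$. For $\alpha\in\mathcal A$ with Jordan decomposition $\alpha^+-\alpha^-$, and for small $t>0$, define the probability measures
$$\mu^\pm=(1-t\|\alpha\|/2)\,\mu_\kappa+t\alpha^\pm. \tag{12}$$
Then $\mu^+-\mu^-=t\alpha$. Both measures are within $O(t)$ of $\mu_\kappa$, and they depend on $\alpha$ with Lipschitz constant $O(t)$.

As $\mathsf E[N^2]<\infty$, the map $(\mu,\nu)\mapsto D(\mu,\nu)$ is Lipschitz in total variation. Its value at $(\mu_\kappa,\mu_\kappa)$ is the invertible measure $\mathcal P'(\mu_\kappa)$. For small $t$, the map $\alpha\mapsto D(\mu^+,\mu^-)^{-1}*\zeta$ is therefore a contraction of $\mathcal A$ into itself. Its fixed point tends to $\alpha_\kappa$ as $t\to0$. At this fixed point,
$$\mathcal P(\mu^+)-\mathcal P(\mu^-)=t\zeta,\qquad\|\mu^+-\mu^-\|_K=t\big(\|\alpha_\kappa\|_K+o(1)\big).$$
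Since $\|\zeta\|=2$ and $\kappa$ is arbitrarily small, Step 2 proves the first claim.

The $\chi^2$-divergence between $\mathcal P(\mu^+)$ and $\mathcal P(\mu^-)$ is at most $2t^2/c$. For $t=n^{-1/2}$, the divergence between the laws of the samples is at most $e^{2/c}$, which does not depend on $\kappa$. The two-point lower bound (Tsybakov, 2009, Theorem 2.2) yields
$$\liminf_{n\to\infty}\sqrt n\,R_n^N(\mathcal M_1,\|\cdot\|_K)\gtrsim\kappa^{-1/2}.$$
Letting $\kappa\to0$ completes the proof. ∎

### 5.7. Proof of Theorem 3.1

Condition (U) means precisely that $D$ has no zero in the closed bidisc.

(i) The operators $U\alpha=\mu*\alpha$ and $V\alpha=\alpha*\nu$ commute. They are contractions both in total variation and in $\|\cdot\|_{\mathcal G}$. Telescoping $\mu^k-\nu^k$ gives
$$\mathcal P(\mu)-\mathcal P(\nu)=D(U,V)(\mu-\nu). \tag{13}$$
Since $1/D\in W$, we may apply $(1/D)(U,V)$ to both sides. This proves the inequality with constant $|1/D|_W$. For kernels, replace convolution by composition.

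(ii) Put $D_s(z,w)=D(s+(1-s)z,\ s+(1-s)w)$. As $D(1,1)>0$, there is a largest $\sigma\in[0,1)$ for which $D_\sigma$ has a zero $(z_0,w_0)$ in the closed bidisc. By the symmetry of $D$, we may assume $z_0\ne1$.

For $s\in(\sigma,1)$, the series
$$F_s=\frac{1-z}{D_s}=\sum c_{jk}z^jw^k$$
belongs to $W$, and its coefficients are real and sum to zero. Moreover, $|F_s|_W\ge|F_s(z_0,w_0)|\to\infty$ as $s\downarrow\sigma$.

Let $a,b$ generate the free group, and let $\delta$ be the unit mass at the identity. Put
$$\mu=s\delta+(1-s)\delta_a,\qquad\alpha=\sum c_{jk}\delta_{a^jba^k}.$$
The words $a^jba^k$ are distinct, so $\|\alpha\|=|F_s|_W$. If $U$ and $V$ denote left and right convolution by $\mu$, then $D(U,V)\alpha=\delta_b-\delta_{ab}$.

Define $\mu^\pm$ by (12), with $\mu$ in place of $\mu_\kappa$. By (13) and dominated convergence in the series $D$,
$$\|\mathcal P(\mu^+)-\mathcal P(\mu^-)\|=2t+o(t),\qquad\|\mu^+-\mu^-\|=t\,|F_s|_W .$$
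Letting $t\to0$ and then $s\downarrow\sigma$ proves the claim. ∎

## Appendix A. Bohr sets generate an interval

**Lemma A.1.** *For $K\ge1$ and $\kappa\in(0,1)$ there is an integer $k(K,\kappa)$ with the following property. For any real $y_1,\dots,y_K$, every $t\in[-1,1]$ is a sum of at most $k(K,\kappa)$ elements of*
$$\mathcal B=\{\tau\in[-\kappa,\kappa]:|e^{i\tau y_j}-1|\le\kappa\text{ for all }j\}.$$

*Proof.* Cut the unit circle into $\lceil2\pi/\kappa\rceil$ equal arcs, and classify $\tau\in[0,\kappa]$ by the arcs containing the points $e^{i\tau y_j}$. One class has measure at least $\sigma=\kappa\lceil2\pi/\kappa\rceil^{-K}$, and differences of its elements lie in $\mathcal B$. So the symmetric compact set $\mathcal B$ has measure at least $\sigma$, and $b=\max\mathcal B$ lies in $[\sigma/2,1]$.

Join two points of the circle $\mathbb R/b\mathbb Z$ when they differ by an element of $\mathcal B$. This graph is connected, because $\mathcal B$ contains a neighbourhood of zero. Along a shortest path $x_0,\dots,x_l$, the sets $x_{3i}+\mathcal B$ are disjoint. Each has measure at least $\sigma/2$ in the circle, so $l\le6/\sigma$.

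Thus $t$ is a sum of at most $6/\sigma$ elements of $\mathcal B$ and of a multiple $jb$, where $|j|\le(1+6/\sigma)\cdot2/\sigma$. Since $\pm b\in\mathcal B$, the lemma follows. ∎

## Appendix B. A convolution inequality

The next lemma is a borderline variant of the inequality of Young (1936).

**Lemma B.1.** *Let $M\ge1$, and let $\alpha$ be a complex measure on $\mathbb R$ with $\|\alpha\|\le M$. Put $V^2=\sup\sum_j|\alpha(I_j)|^2$, over finite families of disjoint intervals. Then*
$$\|\alpha*\alpha\|_K\le\tfrac12\|\alpha\|_K+C(M)V^2 .$$

*Proof.* We may assume $k=\|\alpha\|_K>0$. Fix $x$, and let $\beta$ be the image of $\alpha$ under $y\mapsto x-y$. Then
$$(\alpha*\alpha)(-\infty,x]=(\alpha\otimes\beta)\{(y,y'):y\le y'\}.$$

Let $m$ be the smallest power of two with $m\ge16M^2/k$. Using quantiles of $|\alpha|$, split the line into consecutive, possibly empty, intervals $I_1,\dots,I_m$. We arrange that each is a single point or has $|\alpha|$-mass at most $2M/m$.

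Among the diagonal squares $I_j\times I_j$, the single points contribute at most $V^2$, by the Cauchy–Schwarz inequality. The others contribute at most $2M^2/m\le k/8$.

The remaining part is $\sum_{i<j}\alpha(I_i)\beta(I_j)$. It equals the sum, over all dyadic blocks of at least two indices, of the $\alpha$-mass of the left half times the $\beta$-mass of the right half. The $2^l$ blocks of generation $l$ contribute at most $\min(2^lk^2,V^2)$. The generations with $2^l\le1/(16k)$ give at most $k/8$ in total. Since $m\le32M^2/k$, there are at most $1+\log_2(512M^2)$ other generations.

Therefore $|(\alpha*\alpha)(-\infty,x]|\le k/4+C'(M)V^2$. The mass of any interval is a difference of two such quantities or of their limits, and the lemma follows. ∎
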